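# The Price of Logging Only the Played Arm in Batch Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch algorithms for linear contextual bandits with stochastic contexts reach regret $\tilde O(\sqrt{dT})$ in $O(\log\log T)$ batches, but they learn their exploration policies from the feature vectors of all $K$ arms in past context sets. We ask what is possible when the log keeps only the played vector and its reward.

We show that $O(\log\log T+\log K/\log\log T)$ batches still suffice, and that $\Omega(\log K/\log\log K)$ batches can be necessary even when $K=d$. This is exponentially more than with full logs. For any fixed number $M$ of batches, long horizons, and $d\ge \mathrm{poly}(K,\log T)$, we determine the minimax regret up to logarithmic factors: it is the optimal context-aware rate with $d$ replaced by $dK$. In high dimension, we also show that the optimal error of a policy learned from $L$ batches of $N$ steps is $\tilde\Theta(\min\{1,\sqrt{dK^{1/L}/N}\})$.

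## 1 Introduction

In a linear contextual bandit, each time step presents up to $K$ arms, described by vectors in $\mathbb R^d$, and the mean reward is an unknown linear function of the played vector. A batch learner deploys only a few policies during the $T$ steps. When the context sets are i.i.d., Ruan, Yang and Zhou [17] showed that $O(\log\log T)$ batches are enough for the optimal regret $\tilde O(\sqrt{dT})$.

Zhang, Ji and Zhou [22] then determined the optimal regret for every number of batches in two settings. A *context-aware* learner sees the context sets of a batch before choosing its policy. A *context-blind* learner sees them after the batch ends.

In both settings the learner eventually receives the whole context set, and the optimal algorithms rely on this. They apply their newest elimination rule to stored context sets and simulate exploration on the surviving arms, most of which were never played.

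**Context-censored Batch Learning.** Communication cost is the motivation for the context-blind setting. However, a context set consists of $Kd$ numbers, while least-squares estimation needs only the played vector and its reward. A deployed policy may rank thousands of candidates locally and report just the one it selects. We study whether anything is lost by discarding the others.

**Definition 1 (Batch complexity in the context-censored setting).** A policy $\pi$ maps each context set $X$ to a distribution $\pi(X)$ on $X$. A context-censored learner with $M$ batches chooses, at the start of batch $k$, a length $T_k$ and a policy $\pi_k$, where $\sum_k T_k=T$. At each step $t$ of the batch, an arm $y_t\sim\pi_k(X_t)$ is played and earns a reward $r_t$. At the end of the batch, the learner receives only the pairs $(y_t,r_t)$.

The policy still sees the entire context set; only the log is restricted. A fully sequential learner loses essentially nothing from this restriction, since LinUCB-type algorithms update on played vectors. To our knowledge, its effect on the batch-regret tradeoff has not been studied.

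### 1.1 Our Contributions and Technical Ingredients

#### 1.1.1 A Context-censored Batch Algorithm

Let $M_0=\lceil\log\log T\rceil+1$. This many batches give regret $\tilde O(\sqrt{dT})$ in the context-blind setting for every $T\ge d$ [22].

**Theorem 1.** Let $K,M\ge2$ and $T\ge \max\{d,4\}$. With a suitable fixed schedule, Algorithm 1 uses at most $M$ context-censored batches and has regret

$$
R_T\le O\!\left(\sqrt{M^3\ln(KMT)}\right)\cdot\min\left\{T^{\frac23}\big(dK^{\frac1{M-1}}\big)^{\frac13},\ \ T^{\frac1{2-2^{1-M}}}(dK)^{\frac{1-2^{1-M}}{2-2^{1-M}}},\ \ \sqrt{dT}\,K^{\frac3{M-M_0+3}}\right\},
$$

where the third term is included only when $M\ge M_0$.

**Corollary 1.** With $M=M_0+\lceil\log K/\log\log T\rceil$ batches, $R_T\le\tilde O(\sqrt{dT})$.

Our main contributions are three lower bounds, which apply to randomized learners with adaptively chosen batch lengths. Below, $c$ and $C$ are positive absolute constants.

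#### 1.1.2 An Exponential Separation in Batch Complexity

The first term of Theorem 1 becomes sublinear in $T$ once $T$ exceeds roughly $dK^{1/(M-1)}$. This threshold is optimal up to logarithmic factors.

**Theorem 2.** Let $L=M-1\ge1$, $d\ge K\ge2$, and $d\le T\le c\,dK^{1/L}/(L^6\ln K)$. Every context-censored learner with $M$ batches has $R_T\ge T/32$ on some instance.

**Corollary 2.** Fix $C_0>0$, and let $K=d$ and $T=\lceil d\ln^{2C_0+1}d\rceil$. A context-censored learner with $R_T\le\sqrt{dT}\ln^{C_0}T$ on all instances needs $\Omega(\log K/\log\log K)=\Omega(\log T/\log\log T)$ batches.

Indeed, this regret is below $T/32$ for large $d$, so Theorem 2 forces $K^{1/L}\le L^6\ln^{O(1)}K$. Corollary 1 matches the resulting bound.

#### 1.1.3 Optimal Multi-Batch Exploration in High Dimension

The loss persists after regret becomes sublinear. An *$(L,N)$-explorer* runs $L$ context-censored batches of $N$ steps each and outputs a policy $\hat\pi$. Its error is the expected one-step regret $\mathbb E\,\mathrm{Reg}(\hat\pi)$. With full logs, two batches already give error $\tilde O(\sqrt{d/N})$ [22].

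**Theorem 3.** For all parameters, some $(L,N)$-explorer has error $O\big(\sqrt{L\ln(KLN)\,dK^{1/L}/N}\big)$. Conversely, if $K\ge(2L)^{2L}$ and $N\ge d\ge(KN/d)^{CL}$, then every $(L,N)$-explorer has, on some instance,

$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\frac{c}{L^3\log^2K}\min\left\{1,\sqrt{\frac{dK^{1/L}}N}\right\}.
$$

Under the same conditions with $L=M-1$ and $N=T$, the minimax regret with $M$ batches is $\tilde\Omega\big(\min\{T,\sqrt{dT}\,K^{1/(2M-2)}\}\big)$.

For any given $K$, $L$ and ratio $N/d$, the dimension condition holds once $d$ is large. In this regime, when $M\ge 2M_0$ and $T\ge dK^{1/L}$, Theorems 1 and 3 show that censoring costs a factor $K^{\Theta(1/M)}$ in regret, up to logarithmic factors.

#### 1.1.4 Optimal Batch-Regret Tradeoff for Long Horizons

Finally, the second term of Theorem 1 is optimal for long horizons.

**Theorem 4.** Let $K\ge8$, $M\ge2$ and $\kappa=K\ln T$. If $d\ge\kappa^C$ and $T\ge d\kappa^{C2^M}$, then the minimax regret with $M$ context-censored batches is

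$$
\tilde\Theta\left(T^{\frac1{2-2^{1-M}}}(dK)^{\frac{1-2^{1-M}}{2-2^{1-M}}}\right).
$$

In this range, the three settings differ only in the exponent of $K$.

| Setting | Exponent of $K$ | Regret for $M=3$ |
|---|---|---|
| Context-aware [22] | $0$ | $T^{4/7}d^{3/7}$ |
| Context-blind [22] | $1/(2^M-1)$ | $T^{4/7}d^{3/7}K^{1/7}$ |
| Context-censored | $(2^{M-1}-1)/(2^M-1)$ | $T^{4/7}d^{3/7}K^{3/7}$ |

A context-blind learner pays for not knowing the context distribution in its first batch only. A context-censored learner pays in every exploration batch.

### 1.2 Related Works

#### 1.2.1 Batch Linear Contextual Bandits

Batch-regret tradeoffs for multi-armed bandits appear in [16, 10]. The exploration policies of [17, 21, 22] are learned from complete context sets, and the reduction in [13] also estimates quantities from them.

Some earlier algorithms with $O(\log\log T)$ batches need only played vectors. Inverse gap weighting gives regret $\tilde O(\sqrt{dKT})$ [19], and a G-optimal design on each context set gives $\tilde O(d\sqrt T)$ [17]. Yu and Oh [20] obtain optimal regret with $O(\log\log T)$ reward-based updates, but their action rule is updated after each play, so it is not a batch algorithm in the present sense.

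The closest feedback model is that of Hanna, Yang and Fragouli [12], whose agents do not share context sets with a server. Their server may update after every step. Amani et al. [3] study total communication with persistent agents.

#### 1.2.2 Sources of the Techniques

Our algorithm adapts the multiplicative iteration for optimal design [18] and its telescoping analysis by Cohen, Cousins, Lee and Yang [8]. We combine it with the leave-one-out leverage argument of [9].

Hiding useful choices beneath layers of decoys is familiar from round lower bounds for distributed covering and matching [15, 2, 7]. Theorem 2 uses the direct-sum method with Hellinger distance [4]. Theorem 4 uses a Behrend-type construction [5], in the spirit of dense graphs with large induced matchings [1], and the principle that short messages cannot predict long parities [6]. Its division into one sub-problem per batch follows [22].

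### 1.3 Organization

Section 2 fixes notation and Section 3 describes the ideas. Section 4 proves the upper bounds. Sections 5, 6 and 7 prove the lower bounds of Theorems 2, 3 and 4. Section 8 concludes, and the appendix contains three technical lemmas.

## 2 Preliminaries

**Linear Contextual Bandits with Stochastic Context Sets.** We use the normalization of [22]. The parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|_\infty\le1$. Context sets are drawn independently from an unknown distribution $D$. Each contains at most $K$ vectors, all satisfying $|x^\top\theta|\le1$. The reward is $r_t=y_t^\top\theta$ plus independent, centered, $1$-sub-Gaussian noise. Define

$$
\mathrm{Reg}(\pi)=\mathbb E_{X\sim D,\,y\sim\pi(X)}\Big[\max_{x\in X}x^\top\theta-y^\top\theta\Big],\qquad R_T=\mathbb E\sum_kT_k\,\mathrm{Reg}(\pi_k).
$$

**Fact 1.** An $M$-batch learner yields an $(M-1,T)$-explorer with error $R_T/T$.

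*Proof.* Run $\pi_k$ for $T$ steps and pass the first $T_k$ observations to the learner. After $M-1$ batches, all lengths and policies are determined. Output the mixture $\sum_k(T_k/T)\pi_k$. ∎

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A^2=x^\top Ax$. The logarithm $\log$ has base 2, and tildes hide polylogarithmic factors in $T,d,K$. We use $\mathrm{KL}$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $I$ for mutual information, all in nats. The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is jointly convex and at most $\mathrm{KL}(P\|Q)$. Each lower bound is proved on average over a random instance.

## 3 Technical Overviews

### 3.1 Upper Bounds

A batch of $N$ steps reduces the squared confidence width of a typical *played* arm to about $d/N$. We therefore multiply the weight of every arm by its squared width after each batch. The total weight in a context set starts at $K$ and shrinks by about $d/N$ per batch. After $\ell$ batches, every arm must have had squared width about $K^{1/\ell}d/N$ or less in some batch. The policy can compute all these weights from the Gram matrices of played vectors.

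### 3.2 Lower Bounds

**Short horizons.** Arms have hidden levels, and each level appears $g\approx K^{1/L}$ times less often than the previous one. Only the deepest arms matter. Until the learner has identified level $j$, its attempts to report deeper arms are dominated by reports of level $j$. With fewer than about $dg$ samples, it uncovers one level per batch.

**High dimension.** More samples would reveal all levels through their frequencies. We add rare context sets that equalize the frequencies of the undiscovered levels. A second difficulty is that rewards could expose the levels of a few arms, which would let a policy recognize the rare sets. We prevent this by making $\theta$ independent of the levels.

**Long horizons.** A useful context set contains one informative arm among many decoys. We mix useful sets with others so that their union reveals nothing about which arms are informative. The other sets contain a much better arm, which makes exploration there expensive. Telling the two kinds apart requires a hidden parity shared between two arms. A full log can be decoded once rewards reveal the parity's coefficients, but a censored log contains at most one of the two arms.

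## 4 Context-censored Batch Learning: Algorithm and Regret Analysis

Let $\alpha=1+\sqrt{2\ln(2KMT)}$. From the data of batch $k$ alone, compute

$$
\Lambda_k=\tfrac1d\mathbf I+\sum_ty_ty_t^\top,\qquad\hat\theta_k=\Lambda_k^{-1}\sum_tr_ty_t,\qquad\omega_k(x)=\min\{1,\|x\|^2_{\Lambda_k^{-1}}\}.
$$

Let $\mathrm{UCB}_k(x)$ be the minimum of $1$ and the values $x^\top\hat\theta_i+\alpha\|x\|_{\Lambda_i^{-1}}$ for $i\le k$. Let $\mathrm{LCB}_k(x)$ be the maximum of $-1$ and the values $x^\top\hat\theta_i-\alpha\|x\|_{\Lambda_i^{-1}}$ for $i\le k$. The sets of surviving arms

$$
X^{(k)}=\Big\{x\in X:\mathrm{UCB}_k(x)\ge\max_{x'\in X}\mathrm{LCB}_k(x')\Big\}
$$

decrease with $k$, and $X^{(0)}=X$.

> **Algorithm 1: Context-Censored Batch Learning**
>
> For $k=1,\dots,M$, run the following policy $\pi_k$ for $T_k$ steps, stopping at time $T$.
>
> 1. Given $X$, draw $j$ uniformly from $[k]$.
> 2. Play $x\in X^{(k-1)}$ with probability proportional to $\prod_{i=j}^{k-1}\omega_i(x)$.
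> 3. If the total weight is zero, play any survivor, or any arm if none survives.

### 4.1 The Regret of One Policy

**Lemma 1.** For fixed batch lengths and $1\le\ell\le k<M$,

$$
\mathbb E\,\mathrm{Reg}(\pi_{k+1})\le4\alpha\sqrt{2Md}\left(\frac K{T_kT_{k-1}\cdots T_{k-\ell+1}}\right)^{\frac1{2\ell}}+\frac2T .
$$

*Proof.* Draw a fresh $X\sim D$, and let $W=\max_{x\in X^{(k)}}\min_{i\le k}\omega_i(x)$, with $W=0$ if no arm survives.

By Lemma 7(a) and a union bound, all confidence bounds for arms in $X$ are valid with probability at least $1-1/T$. On this event the best arm survives. Moreover, each survivor has a confidence interval of length at most $2\alpha\sqrt W$ that intersects the interval of the best arm. Hence

$$
\mathbb E\,\mathrm{Reg}(\pi_{k+1})\le4\alpha\sqrt{\mathbb EW}+2/T.
$$

Define

$$
Z_{j,i}=\sum_{x\in X^{(i-1)}}\prod_{p=j}^{i-1}\omega_p(x),\qquad a_i=\mathbb E_{y\sim\pi_i(X)}\,\omega_i(y).
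$$

We have $Z_{j,j}\le K$. The policy $\pi_i$ selects the index $j$ with probability at least $1/M$, and $X^{(i)}\subseteq X^{(i-1)}$. Therefore $Z_{j,i+1}\le Ma_iZ_{j,i}$. Taking $j=k-\ell+1$ gives

$$
W^\ell\le Z_{j,k+1}\le K\prod_{i=j}^kMa_i .
$$

Given the data before batch $i$, the vectors played in that batch and $y\sim\pi_i(X)$ are i.i.d. Lemma 7(b) thus gives $\mathbb Ea_i\le2d/T_i$. By Hölder's inequality, $\mathbb EW\le MK^{1/\ell}\prod_{i=j}^k(2d/T_i)^{1/\ell}$. ∎

Taking $M=L+1$, $T=MN$, $T_i=N$ and $\ell=k=L$ proves the upper bound in Theorem 3.

### 4.2 The Regret Analysis: Proof of Theorem 1

For $\rho\ge1$, set $T_k=\lceil d\tau_k\rceil$, where

$$
\tau_1=\rho,\qquad\tau_{k+1}=\rho\max\Big\{1,\ \max_{\ell\in[k]}(\tau_k\cdots\tau_{k-\ell+1}/K)^{1/(2\ell)}\Big\}.
$$

By Lemma 1 and the bound $\mathrm{Reg}\le2$, each batch has regret $O(\alpha\sqrt M\,d\rho)$. It remains to show that $\tau_M\ge T/d$ when $d\rho$ equals any of the three terms in Theorem 1.

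**Case I.** Every $\tau_k$ is at least $\rho$. Choosing $\ell=M-1$ gives $\tau_M\ge\rho^{3/2}K^{-1/(2M-2)}$, which proves the first bound.

**Case II.** Choosing $\ell=1$ repeatedly gives

$$
\tau_k\ge\rho^{2-2^{1-k}}K^{-(1-2^{1-k})},\tag{1}
$$

which proves the second bound.

**Case III.** We may assume $\rho\le T$. Put $u_k=\log_K(\rho^2/\tau_k)$. Since $\rho^{2^{1-M_0}}\le2\le K$, inequality (1) gives $u_{M_0}\le2$. The recursion gives

$$
u_{k+1}\le\frac{1+u_k+\dots+u_{k-\ell+1}}{2\ell}.
$$

We show by induction that $u_k\le6/(k-M_0+3)$ for $k\ge M_0$. For the step to $k+1$, let $p=k-M_0+4\ge4$ and $\ell=\lceil p/4\rceil\le p-3$. If $p\ne5$, then $p/4\le\ell\le p/3$, and

$$
u_{k+1}\le\frac1{2\ell}+\frac3{p-\ell}\le\frac6p .
$$

The last inequality follows by convexity in $\ell$, since equality holds at both endpoints. If $p=5$, then $u_{k+1}\le(1+2+3/2)/4<6/5$.

Thus $\tau_M\ge\rho^2K^{-6/(M-M_0+3)}$, which proves the third bound. ∎

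## 5 Regret Lower Bound for Short Horizons: Proof of Theorem 2

By Fact 1, it suffices to consider an $(L,T)$-explorer. Set

$$
h=\min\left\{K-1,\left\lfloor\frac d{L+2}\right\rfloor\right\},\qquad n=\left\lfloor\frac d{h(L+2)}\right\rfloor,\qquad g=h^{1/L}.
$$

For small $c$, the hypothesis implies $K\ge12^L$. Hence $g\ge K^{1/L}/6\ge2$.

### 5.1 The Construction

There are $n$ groups, each with $h$ blocks, and each block has $L+2$ basis vectors. Independently for each block $a$, a uniformly random bijection $\sigma_a$ assigns a basis vector $\sigma_a(i)$ to each level $i\in[L+2]$. Rewards are noiseless. They equal $+1$ at level $L+1$, $-1$ at level $L+2$, and $0$ at the other levels. Define

$$
\nu_i=\tfrac18g^{1-i}\quad(1\le i\le L+1),\qquad\nu_{L+2}=\nu_{L+1}=\tfrac1{8h},\qquad\nu_0=1-\sum_{i\ge1}\nu_i\ge\tfrac12 .
$$

For $j\in[L]$, we have $\nu_{>j}:=\sum_{i>j}\nu_i\le3\nu_j/g$.

To draw a context set, choose a group uniformly. Each block $a$ in it independently shows $x_a=\sigma_a(i)$ with probability $\nu_i$, or $x_a=0$ with probability $\nu_0$. The context set consists of these vectors and $0$. We also include the group index in the log.

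### 5.2 One Level per Batch

Fix a block $a$. Let $\mathcal G_j$ contain the explorer's random seed, the first $j$ logs, all other blocks' bijections, and $\sigma_a(1),\dots,\sigma_a(j)$. Let $\Phi_j$ be the relative entropy of the conditional law of $\sigma_a$ given $\mathcal G_j$ from the uniform law on its possible completions. Call the block *flat at time $j$* if

$$
\Phi_0,\dots,\Phi_j\le\delta:=\frac1{2(L+2)^2}.
$$

By Pinsker's inequality, the conditional law of a flat block is within total variation $1/(2(L+2))$ of uniform.

Let $C_{a,j}$ be the mutual information between $x_a$ and the played arm, with all bijections and $\pi_j$ fixed, given that the group of $a$ is drawn. The vectors $x_a$ are then independent, and the played arm has at most $h(L+2)+1\le K^2$ values. Thus every group satisfies

$$
\sum_{a\text{ in the group}}C_{a,j}\le2\ln K.\tag{2}
$$

**Lemma 2.** If block $a$ is flat at time $j-1$, then

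$$
\mathbb E[\Phi_j\mid\mathcal G_{j-1}]-\Phi_{j-1}\le O\!\left(\frac{L^2T}{ng}\right)\mathbb E[C_{a,j}\mid\mathcal G_{j-1}].
$$

*Proof.* Condition on $\mathcal G_{j-1}$. Let $W_x$ be the law of the played arm when the group of $a$ is drawn and $x_a=x$. These laws are fixed by the conditioning. Let $S$ be the maximum of $H^2(W_x,W_0)$ over the unrevealed basis vectors $x$ of the block. Write $P=\nu_0W_0+\sum_i\nu_iW_{\sigma_a(i)}$.

Since $\nu_0\ge\nu_j$, the triangle inequality gives

$$
C_{a,j}\ge\nu_j\big(H^2(W_{\sigma_a(j)},P)+H^2(W_0,P)\big)\ge\tfrac12\nu_jH^2(W_{\sigma_a(j)},W_0).
$$

By flatness, the vector attaining $S$ has level $j$ with probability at least $1/(2(L+2))$. Therefore

$$
\mathbb E[C_{a,j}\mid\mathcal G_{j-1}]\ge\frac{\nu_jS}{4(L+2)}.\tag{3}
$$

By the chain rule, revealing $\sigma_a(j)$ does not increase $\Phi$ in expectation. After this revelation, the log increases $\Phi$ in expectation by its mutual information with $\sigma_a$. The steps are i.i.d. given $\sigma_a$, so this is at most $T/n$ times the information in one step from the group of $a$.

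Obtain $Q$ from $P$ by spreading the mass $\nu_{>j}$ uniformly over the still unrevealed vectors. Then $Q$ does not depend on their levels, and $P\le(L+1)Q$. Joint convexity gives $H^2(P,Q)\le4\nu_{>j}S$, so

$$
\mathrm{KL}(P\|Q)\le\sum\frac{(P-Q)^2}Q\le2(L+2)H^2(P,Q)\le8(L+2)\nu_{>j}S.
$$

This bounds the information in the played arm.

The reward adds at most $\ln3$, and only if an unrevealed vector of block $a$ is played. For such a vector $x$, we have $W_0(x)=0$ and hence $W_x(x)\le S$. This event therefore has probability at most $\nu_{>j}S$.

The expected increase is thus $O(LT\nu_jS/(ng))$. Combining this with (3) proves the lemma. ∎

### 5.3 Putting All Together

Stop the nonnegative process $\Phi_j$, which starts at zero, when it first exceeds $\delta$. Lemma 2 and Markov's inequality give

$$
\Pr[a\text{ is not flat at time }L]\le O\!\left(\frac{L^4T}{ng}\right)\sum_{j=1}^L\mathbb EC_{a,j}.
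$$

By (2), the average of this probability over blocks is $O(L^6T\ln K/(dK^{1/L}))$. This is at most $1/2$ for small $c$.

For a fresh context set, let $E_a$ be the event that block $a$, and no other block, shows a vector of level above $L$. These events are disjoint, and each has probability at least $3/(16nh)$.

Given $\mathcal G_L$ and $E_a$, the context set is independent of the order of the last two levels of $a$, because $\nu_{L+1}=\nu_{L+2}$. If $a$ is flat, its displayed vector has each sign with probability at least $1/3$. The expected regret is then at least $1/3$, whether or not that vector is played. Summing over blocks,

$$
\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\tfrac3{16}\cdot\tfrac13\cdot\tfrac12=\tfrac1{32}.\qquad∎
$$

## 6 Lower Bound in High Dimension: Proof of Theorem 3

### 6.1 The Construction

Let $g=\lfloor K^{1/L}\rfloor\ge4L^2$, $\eta=2L/g$, and $k_i=2g^{L+1-i}$ for $i\in[L+1]$. Define

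$$
A=\sum_ik_i,\qquad h=\left\lfloor\frac A{2(L+2)}\right\rfloor,\qquad m=\lceil\log k_1\rceil,\qquad n=\left\lfloor\frac{d-1}{h(L+1)m}\right\rfloor .
$$

Then $A\le8K/3$, $1\le h\le K-1$, and $n\ge d/K^{O(1)}$.

**Arms and rewards.** There are $h$ *slots*, each containing $n$ *blocks*. A block consists of $L+1$ *cells* of $m$ coordinates each. Fix a set $\mathcal V\subseteq\{\pm m^{-1/2}\}^m$ of $k_1$ directions. The arm $(u,v)$ is the vector $v\in\mathcal V$ placed in cell $u$.

In each block, assign the levels $1,\dots,L+1$ to the cells by a uniformly random bijection. In each cell, rank $\mathcal V$ uniformly at random. All these choices are independent, and $z$ denotes their collection. The *label* $\lambda(y)$ of an arm $y=(u,v)$ is the pair (level of $u$, rank of $v$ in $u$).

On cell $u$, set $\theta=\epsilon v_u^*$, where $v_u^*$ is its rank-one direction and $\epsilon\le1$ will be chosen later. Rank-one arms have mean $\epsilon$, and all others have mean at most $\epsilon(1-2/m)$. One further coordinate provides a *safe arm* of mean $\epsilon(1-1/m)$. The noise is standard Gaussian.

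**Context sets.** For $j\in[L]$, let $\gamma_j=\sum_{i>j}(k_{j+1}-k_i)/(k_j-1)\le\eta$, and define weights on labels by

$$
w_j(i,p)=\begin{cases}
\mathbb I[p\le k_i],&i<j,\\
\mathbb I[p=1]+(1-\gamma_j)\,\mathbb I[2\le p\le k_j],&i=j,\\
\mathbb I[p\le k_{j+1}],&i>j.
\end{cases}
$$

Each $w_j$ has total mass $A$, and $w_L(i,p)=\mathbb I[p\le k_i]$. Context sets have types $e\in[L]$, with probabilities $\beta_e$ and label distributions $\nu_e$ given by

$$
\beta_L=(1-\eta)^{L-1},\quad\nu_L=\frac{w_L}A;\qquad\beta_e=\eta(1-\eta)^{e-1},\quad\nu_e=\frac{w_e-(1-\eta)w_{e+1}}{\eta A}\quad(e<L).
$$

The inequality $\gamma_e\le\eta$ makes $\nu_e$ nonnegative. Also, $\beta_L\ge1-L\eta\ge1/2$.

Given the type $e$, each slot independently chooses a uniform block and a label from $\nu_e$, and shows the corresponding arm. The safe arm is always included. The definitions give two properties.

- **(P1)** If $e\ge j$, then $\nu_e$ agrees with $\nu_L$ on levels below $j$, gives mass $1/A$ to every label $(i,1)$, and vanishes on labels with $i\ge j$ and $p>k_j$.
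- **(P2)** The sum $\sum_{e\ge j}\beta_e\nu_e$ telescopes to $(1-\eta)^{j-1}w_j/A$. In particular, $\beta_e\nu_e\le1/A$ pointwise.

### 6.2 The Information in the Played Arms

Let $\sigma_j$ reveal the levels and complete rankings of all cells of level at most $j$. In every other cell, it reveals the rank of each direction whose rank exceeds $k_{j+1}$. Let $\mathcal H_j$ consist of the explorer's seed, the first $j$ logs, and $\sigma_j$.

For a cell $u$, define the reward log-likelihood of $v\in\mathcal V$ by

$$
\ell_u(v)=\sum_{t:\,y_t=(u,v_t)}\Big(\epsilon r_t\langle v_t,v\rangle-\tfrac12\epsilon^2\langle v_t,v\rangle^2\Big).
$$

Let $\mu_j$ be the prior of $z$ conditioned on $\sigma_j$ and reweighted by $\prod_ue^{\ell_u(v_u^*)}$, using the first $j$ batches. It differs from the true posterior by ignoring the evidence in which arms were played. Its form implies the following property.

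- **(P3)** Under $\mu_{j-1}$, blocks are independent. The hidden levels in a block are uniformly assigned, independently of the rankings. In a hidden cell, $v_u^*$ is drawn from the $k_j$ unranked directions with probabilities proportional to $e^{\ell_u(v)}$. Given $v_u^*$, the other hidden ranks are uniform.

Write $z_{a,b}$ for the secret of block $b$ in slot $a$. Call a function *local* if it has the form

$$
F(z)=n^{-h}\sum_{b\in[n]^h}\phi_b(z_{1,b_1},\dots,z_{h,b_h}),\qquad0\le\phi_b\le1.\tag{4}
$$

The probability of any event concerning one context set, its type and labels, and the action of a fixed policy is local. We write $\mu(F)$ for the mean of $F$ under $\mu$.

**Lemma 3.** For $0\le j\le L$ and every local function $F$ selected on the basis of $\mathcal H_j$,

$$
\mathbb E\,|F(z)-\mu_j(F)|\le\frac1{100K}.
$$

*Proof.* We construct an ideal process in which $\mu_j$ is the exact posterior, and bound the divergence of the real process from it.

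Fix batch $j$. Let $f_{e,y}(z)$ be the probability that $\pi_j$ plays $y$ when $y$ is placed in its slot and the other slots are drawn with type $e$. For the safe arm, all slots are drawn. These functions are local. The played arm has law

$$
P_z(y)=\sum_eb_{e,y}(z)f_{e,y}(z),
$$

where $b_{e,y}=\beta_e\nu_e(\lambda(y))/n$ for an ordinary arm and $b_{e,y}=\beta_e$ for the safe arm. Put $\bar f_{e,y}=\mu_{j-1}(f_{e,y})$ and $Q(y)=\sum_eb_{e,y}(z)\bar f_{e,y}$.

*Step 1: $Q$ is determined by $\mathcal H_{j-1}$ and $\sigma_j$.* Draw $z\sim\mu_{j-1}$ and consider one slot of a context set of type $e\ge j$. By (P1), its probabilities on revealed cells do not depend on $e$. If it shows a hidden cell, (P3) makes that cell uniform among the block's hidden cells. Its direction is $v_u^*$ with a probability independent of $e$, and is otherwise uniform among the remaining unranked directions. Since slots are independent, $\bar f_{e,y}=\bar f_{L,y}$ for all $e\ge j$.

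The claim is immediate for the safe arm and for arms of level at most $j$, whose labels $\sigma_j$ reveals. Suppose instead that $\lambda(y)=(i,p)$ with $i>j$. By (P2), the types $e\ge j$ contribute

$$
\frac{(1-\eta)^{j-1}}{nA}\,\mathbb I[p\le k_{j+1}]\,\bar f_{L,y}.
$$

For $e<j$, the value $\nu_e(i,p)$ depends only on $\mathbb I[p\le k_{e+1}]$ and $\mathbb I[p\le k_{e+2}]$. All these indicators are revealed by $\sigma_j$, because $e+2\le j+1$.

*Step 2: The ideal process.* Let the arms in batch $j$ be i.i.d. from $Q/|Q|$, where $|Q|$ is the total mass, and generate rewards as before. By Step 1, the posterior given $\mathcal H_j$ in this process is $\mu_j$.

Let $J_j$ be the relative entropy of the real law of $(z,\mathcal H_j)$ from the ideal law. Then $J_0=0$, and the expected divergence of the real posterior from $\mu_j$ is at most $J_j$.

*Step 3: Bounding $J_j$.* The function $\psi(a,b)=a\ln(a/b)-a+b$ is convex and homogeneous of degree one. It is at most $\mathrm{kl}(a\|b)$ on $[0,1]^2$. Using $\ln|Q|\le|Q|-1$, we get

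$$
\mathrm{KL}(P_z\,\|\,Q/|Q|)\le\sum_y\psi(P_z(y),Q(y))\le\sum_{e,y}b_{e,y}(z)\,\mathrm{kl}(f_{e,y}(z)\|\bar f_{e,y}).
$$

By (P2), $\sum_{e,y}\max_zb_{e,y}(z)\le1+L(L+1)h\le2LK$. Lemma 8 and the chain rule now give

$$
J_j+2\le\left(1+\frac{4LKN}n\right)(J_{j-1}+2).
$$

Hence $J_j+2\le(KN/d)^{O(L)}$ for all $j\le L$. By Lemma 8 and Pinsker's inequality,

$$
\mathbb E|F(z)-\mu_j(F)|\le\sqrt{(J_j+2)/n}.
$$

This is at most $1/(100K)$ when $C$ is large. ∎

### 6.3 The Information in the Rewards

A *top cell* is a cell of level $L+1$. A cell $u$ is *flat at time $j$* if $\max_v|\ell_u(v)|\le1/3$ at the end of every batch up to $j$. Any two likelihoods in a flat cell differ by a factor less than two. Set

$$
s=\frac{20L^3N}{ghn},\qquad\epsilon=\min\{1,(200ms)^{-1/2}\}.
$$

**Lemma 4.** In expectation, at least half of the $hn$ top cells are flat at time $L$.

*Proof.* Call a play in batch $j$ a *hit* if it lies in a top cell that was flat at time $j-1$.

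First draw $z\sim\mu_{j-1}$ and a context set of type $L$. An unranked direction in a flat hidden cell has rank at most two with probability at most

$$
\frac2{k_j}+\frac1{k_j-1}\le\frac2g.
$$

The cell is equally likely to have level $j$ or level $L+1$, independently of its ranking. Thus the arm is shown with level $L+1$ at most $2/g$ times as often as with level $j$. The other slots are independent of this distinction, so the probability of a hit is at most $2/g$.

By Lemma 3, and after including the other types, the real hit probability is at most $3/g+L\eta\le5L^2/g$. The expected total number of hits is at most $5L^3N/g$. Therefore the expected fraction of top cells with more than $s$ hits is at most $1/4$.

A top cell that ceases to be flat with at most $s$ hits must have some $|\ell_u(v)|>1/3$ within its first $s$ plays. Over these plays, $\ell_u(v)$ has drift at most $\frac32s\epsilon^2<1/100$ in absolute value. Its martingale part has variance proxy at most $s\epsilon^2\le1/(200m)$. The sub-Gaussian maximal inequality and a union bound over $\mathcal V$ bound the probability by $2^{m+1}e^{-9m}\le1/4$. ∎

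### 6.4 Putting All Together

Let $F(z)$ be the probability that $\hat\pi$ plays an arm of gap at least $\epsilon/m$. This function is local.

Under $\mu_L$, the top cells are known and each has two unranked directions. Consider the event that the context set has type $L$, a given slot shows a flat top cell, and no other slot shows a rank-one arm or a top cell. The condition on the other slots has probability at least $1-h(L+2)/A\ge1/2$. These events are disjoint for different slots.

Given this event and the context set, the displayed top arm has each of its two possible ranks with probability at least $1/3$. If its rank is one, every other available arm has gap at least $\epsilon/m$. If its rank is two, it has such a gap itself, because the safe arm is available. Lemma 4 therefore gives

$$
\mathbb E\,\mu_L(F)\ge\frac12\cdot\frac{2h}A\cdot\frac12\cdot\frac12\cdot\frac13\ge\frac1{48(L+2)}.
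$$

By Lemma 3 and $K\ge L+2$, we obtain $\mathbb E\,\mathrm{Reg}(\hat\pi)\ge\epsilon/(100m(L+2))$. Substituting $hn=\Omega(d/(Lm))$ and $m=O(\log K)$ proves the stated bound. The regret statement follows from Fact 1. ∎

## 7 Regret Lower Bound for Long Horizons: Proof of Theorem 4

The hypothesis implies $M\le\log\log T$, so the upper bound follows from Theorem 1.

For the lower bound, let $\zeta=(\ln T)^{-C'}$. We choose the constant $C'$ large first, and then choose $C$. In the intermediate estimates, the exponents hidden by $\tilde O$, $\tilde\Omega$ and $O(1)$ depend on neither constant. Define

$$
\gamma=(T/(dK))^{1/(2-2^{1-M})},\qquad R=dK\gamma,\qquad N_k=dK\gamma^{2-2^{1-k}}\quad(0\le k\le M).
$$

The target rate is $R$, and

$$
N_M=T,\qquad N_{k+1}\sqrt{dK/N_k}=R,\qquad N_k/N_{k-1}\ge\kappa^{C-1}.\tag{5}
$$

### 7.1 The Construction

Each context set comes from a uniformly chosen sub-problem $k\in\{0,\dots,M-1\}$. The sub-problems have disjoint coordinates and independent secrets. The noise is standard Gaussian.

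Let $m$ be the largest integer with $h:=m^m\le K-4$. Put $q=2m^3+1$, $B=2\lceil3\ln T\rceil$ and $G=\mathbb Z_q^{m+1}$. Then $q$ and $K/h$ are $\tilde O(1)$, and $|G|\le K^{O(1)}$. We now describe sub-problem $k$.

**Payload arms.** There are $n=\lfloor d/(2M|G|)\rfloor$ blocks, each with basis vectors indexed by $G$. For $a\in[m]^m$, write $\tilde a=(a,\|a\|_2^2)\in G$. Block $b$ has an independent uniform secret $(a_b,c_b)\in[m]^m\times\mathbb Z_q$, and $\omega$ denotes the collection of these secrets. For $(x,x_0)\in G$, define

$$
\phi_b(x,x_0)=x_0-2\langle a_b,x\rangle+c_b\pmod q.
$$

A basis vector is *live* if $\phi_b$ vanishes at its index. Draw independent uniform signs $\xi$ for all payload coordinates. A live vector has mean $\epsilon$ times its sign, where $\epsilon=\zeta\sqrt{dK/N_k}$. Other payload vectors have mean zero. There are $n|G|/q=\tilde\Omega(d)$ live vectors.

The *menu* $(b,u)$ consists of the $h$ vectors of block $b$ with indices $u+\tilde a$. Put $e(b,u)=\phi_b(u+\tilde a_b)$. Then

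$$
\phi_b(u+\tilde a)=e(b,u)+\|a-a_b\|_2^2\pmod q.
$$

Since $\|a-a_b\|_2^2<q$, a menu with $e(b,u)=0$ contains exactly one live vector. Each live vector belongs to exactly one such menu.

For $k\le1$, the context set is a uniformly random menu with $e(b,u)=0$.

**Tag arms.** For $k\ge2$, let $\Delta=\zeta\sqrt{d/N_{k-2}}$ and $n'=\lfloor d/(4MBq)\rfloor$. Add coordinates $(i,l,v)\in[2B]\times[n']\times\mathbb Z_q$, and draw independent uniform secrets $z_{i,l}\in\mathbb Z_q$. On coordinate $(i,l,v)$, let $\theta$ be $\Delta$ times the representative of $v+z_{i,l}$ in $(-q/2,q/2)$.

A vector $w_1$ is a sum of one basis vector for each $i\le B$, and a vector $w_2$ is such a sum over $i>B$. Write $S(w)=w^\top\theta/\Delta\in\mathbb Z$.

To draw a context set, choose $(b,u)$ uniformly. Then choose $(w_1,w_2)$ uniformly subject to

$$
S(w_1)+S(w_2)\equiv e(b,u)\pmod q.\tag{6}
$$

Offer the menu together with $\pm w_1$ and $\pm w_2$.

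Our choices give $qB\Delta\le1$ and $\epsilon\le\Delta/2$, so the instance is admissible. It has two further properties.

- **(Q1)** If $e(b,u)\ne0$, some tag arm has mean at least $\Delta$. Every payload arm then has gap at least $\Delta/2$.
- **(Q2)** With probability at least $(qB)^{-2}$, we have $e(b,u)=0$ and $S(w_1)=S(w_2)=0$.

To see (Q2), note that $B$ is even and $q$ is odd. For unconstrained uniform $w$, the value $S(w)$ is therefore distributed as the difference of two i.i.d. variables with at most $qB$ values. It vanishes with probability at least $1/(qB)$. The factor $q$ gained by conditioning on (6) cancels $\Pr[e(b,u)=0]=1/q$.

### 7.2 Reduction to One Sub-problem

Assume that the average regret is at most $R$, since otherwise we are done. Because $\sum_{j=1}^MN_j/M\le T$, there is a first index $k$ with $T_{k+1}\ge N_{k+1}/M$. Fix $k$ such that the event $A_k$ that this index equals $k$ has probability at least $1/M$.

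Halt the learner before any batch $j\le k$ with $T_j>N_j$. A halted learner collects no further data and proposes fixed policies. This changes nothing on $A_k$.

From now on, $z,\omega,\xi$ refer to sub-problem $k$. All mutual informations are also conditioned on the learner's seed and the secrets of the other sub-problems. For $k\ge2$, define the *ideal process* by dropping constraint (6) in sub-problem $k$. Its context distribution does not depend on $z$, $\omega$ or $\xi$.

**Lemma 5.** For $k\ge2$, the real and ideal joint laws of the secrets and the first $k-1$ logs have total variation distance $\tilde O(\zeta^2+1/d)$.

*Proof.* Fix a policy $\pi$ and $\omega$. Let $\delta(z)$ be the total variation distance between the real and ideal laws of its played arm.

Relative to the uniform law, the real law of $(b,u,w_1,w_2)$ has density $\sum_\chi\chi(S(w_1)+S(w_2)-e(b,u))$, where $\chi$ ranges over the characters of $\mathbb Z_q$. Index the positions in the context set by $\iota$. The vector at each position is determined without one of $w_1,w_2$; call that variable $w$. Averaging over $w$ first gives

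$$
\delta(z)\le\sum_\iota\sum_{\chi\ne1}\mathbb E_{\rm rest}\big|\mathbb E_w[\pi(\iota\mid X)\,\chi(S(w))]\big|.\tag{7}
$$

Each inner expectation has the form $\mathbb E_{l\in[n']^B}\big[f(l)\prod_i\chi(z_{i,l_i})\big]$, where $|f|\le1$ and $f$ does not depend on $z$.

Let $p=\lfloor n'/\exp(5)\rfloor$, and expand the $2p$-th absolute moment of this expression over uniform $z$. A term vanishes if, for some $i$, a value occurs exactly once among its $2p$ indices $l_i$. If no value occurs exactly once, at most $p$ values occur. For each $i$, this has probability at most

$$
\binom{n'}p\left(\frac p{n'}\right)^{2p}\le\exp(-4p).
$$

The indices are independent for different $i$, so the $L^{2p}$ norm is at most $\exp(-2B)$. Applying Minkowski's and Markov's inequalities to (7),

$$
\Pr_z[\delta(z)>qK\exp(-B)]\le\exp(-2pB)=\exp(-\tilde\Omega(d)).
$$

For $j\le k-1$, the policy $\pi_j$ depends on at most $MN_{k-2}$ observations. In the ideal process, Lemma 9(b) bounds their information about $z$, given $\omega$ and $\xi$, by

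$$
MN_{k-2}(qB\Delta)^2=\tilde O(\zeta^2d).
$$

By Lemma 9(a), all these policies satisfy $\delta(z)\le qK\exp(-B)$, except with probability $\tilde O(\zeta^2+1/d)$.

Couple the two processes step by step. Rewards have the same law given the played arm, so the additional probability of disagreement is at most $TqK\exp(-B)\le1/T$. ∎

Let $\varphi$ be the probability that $\pi_k$ plays the live arm, given that the context set comes from sub-problem $k$ and $e(b,u)=0$. It is determined by $\pi_k$, $z$ and $\omega$.

**Lemma 6.** For $k\ge1$, $\Pr[\varphi>3/h]\le1/(4M)$.

*Proof.* Fix a policy and $z$. Then $\varphi=n^{-1}\sum_b\varphi_b$, where $\varphi_b\in[0,1]$ depends only on $(a_b,c_b)$.

Given $e(b,u)=0$, averaging over $c_b$ makes $u$ uniform and independent of $a_b$. The law of the tag arms does not involve $a_b$ either. Hence $\mathbb E\varphi_b\le1/h$, and the Chernoff bound gives

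$$
\Pr_\omega[\varphi>3/h]\le\exp(-n/h),\qquad n/h\ge d/\kappa^{O(1)}.
$$

This settles $k=1$, because $\pi_1$ uses no data.

For $k\ge2$, work in the ideal process. By Lemma 9(b) and (5), the first $k-1$ logs carry at most $MN_{k-1}\epsilon^2\le MdK\kappa^{1-C}$ information about $\omega$, given $z$ and $\xi$. Lemma 9(a) bounds the probability of $\varphi>3/h$ by $\kappa^{O(1)-C}$. Lemma 5 transfers this bound to the real process. ∎

### 7.3 Putting All Together

For $k\ge1$, also halt the learner before batch $k$ if $\varphi>3/h$. Given the log, this rule does not involve $\xi$. By (Q1), the expected number of live plays in the first $k$ batches is at most

$$
MN_{k-1}+\frac{3N_k}h+\frac{2R}\Delta\le\frac{4N_k}h .
$$

The third term is present only for $k\ge2$. The inequality uses (5) and $R/\Delta=\sqrt K\,N_{k-1}/\zeta$.

The real context distribution does not depend on $\xi$. By Lemma 9(b), the information in these logs about $\xi$, given $z$ and $\omega$, is at most $2\epsilon^2N_k/h=\tilde O(\zeta^2d)$. For $k=0$ it is zero.

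Now consider the context sets described in (Q2), or all context sets of the sub-problem if $k\le1$. Each has one live arm, uniformly distributed among the live vectors, and all its other arms have mean zero. Let $p_x$ be the probability that $\pi_{k+1}$ plays the live arm, given that it is $x$. Its regret on these context sets is $\epsilon Y$, where

$$
Y=\frac{q}{n|G|}\sum_{x\text{ live}}\big(p_x\,\mathbb I[\xi_x=-1]+(1-p_x)\,\mathbb I[\xi_x=1]\big).
$$

For a fixed policy and fixed $z,\omega$, Hoeffding's inequality gives $\Pr_\xi[Y<1/4]\le\exp(-\tilde\Omega(d))$. Lemma 9(a) then yields

$$
\Pr[Y<1/4]\le\tilde O(\zeta^2+1/d)\le\frac1{4M}.
$$

Together with Lemma 6, this shows that with probability at least $1/(2M)$ the event $A_k$ occurs, the learner has not been halted, and $Y\ge1/4$. On this event, $\mathrm{Reg}(\pi_{k+1})\ge\epsilon/(4Mq^2B^2)$. By (5),

$$
R_T\ge\frac1{2M}\cdot\frac{N_{k+1}}M\cdot\frac\epsilon{4Mq^2B^2}=\frac{\zeta R}{8M^3q^2B^2}=\tilde\Omega(R).\qquad∎
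$$

## 8 Conclusion

Unplayed arms carry no reward observations, yet logging them changes the batch-regret tradeoff. Without them, the number of batches needed for near-optimal regret can rise from $O(\log\log T)$ to $\Theta(\log T/\log\log T)$. For a fixed number of batches and a long horizon, the optimal regret is that of a context-aware problem in dimension $dK$.

We have not determined the full regret curve at intermediate horizons. In high dimension, the constant in the exponent of $K^{\Theta(1/M)}$ remains open. We also do not know whether the dimension condition in Theorem 3 can be removed.

## Appendix A: Technical Lemmas

The following tools are standard. We include proofs of the forms used above.

**Lemma 7.** Let $\Lambda=\frac1d\mathbf I+\sum_{t=1}^Ny_ty_t^\top$ and $\hat\theta=\Lambda^{-1}\sum_tr_ty_t$.

(a) For fixed $y_1,\dots,y_N$ and $x$, and any $\lambda>0$,
$$\Pr\big[|x^\top(\hat\theta-\theta)|>(1+\lambda)\|x\|_{\Lambda^{-1}}\big]\le2e^{-\lambda^2/2}.$$

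(b) If $y_1,\dots,y_{N+1}$ are i.i.d., then $\mathbb E\min\{1,\|y_{N+1}\|_{\Lambda^{-1}}^2\}\le2d/N$.

*Proof.* (a) The bias has absolute value $|x^\top\Lambda^{-1}\theta|/d\le\|x\|_{\Lambda^{-1}}$, since $\|\theta\|_2\le\sqrt d$. The noise term is sub-Gaussian with variance proxy $\sum_t(x^\top\Lambda^{-1}y_t)^2\le\|x\|_{\Lambda^{-1}}^2$.

(b) Put $\Lambda'=\Lambda+y_{N+1}y_{N+1}^\top$ and $v=\|y_{N+1}\|^2_{\Lambda^{-1}}$. The $N+1$ values $\|y_t\|^2_{(\Lambda')^{-1}}$ are exchangeable and sum to at most $d$. By the Sherman–Morrison formula, the last equals $v/(1+v)\ge\frac12\min\{1,v\}$. ∎

The next lemma uses Hoeffding's blocking argument [14]; see also [11].

**Lemma 8.** Let $\mu$ be a product law on $(z_{a,b})$, and let $F$ have the form (4). For every law $\mu'$,

$$
\mathbb E_{z\sim\mu'}\,\mathrm{kl}(F(z)\|\mu(F))\le\frac2n\big(\mathrm{KL}(\mu'\|\mu)+2\big).
$$

*Proof.* Partition $[n]^h$ into orbits under simultaneous cyclic shifts. Within an orbit, the $n$ functions $\phi_b$ use disjoint variables and are independent under $\mu$. Hölder's inequality across orbits, convexity of the exponential, and the AM–GM inequality give, for every real $\lambda$,

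$$
\mathbb E_\mu e^{\lambda nF}\le\prod_b\big(1+\mu(\phi_b)(e^\lambda-1)\big)^{n^{1-h}}\le\big(1+\mu(F)(e^\lambda-1)\big)^n .
$$

The Chernoff bound on both tails shows that $V=n\,\mathrm{kl}(F\|\mu(F))$ satisfies $\Pr_\mu[V\ge u]\le2e^{-u}$. Hence $\mathbb E_\mu e^{V/2}\le3$. The Donsker–Varadhan inequality gives $\mathbb E_{\mu'}V/2\le\mathrm{KL}(\mu'\|\mu)+\ln3$. ∎

**Lemma 9.** Let $Z$ and $Z'$ be independent and jointly determine the instance and the learner's seed. Let $\mathcal H$ be a log, possibly halted by a rule that depends on the past log and $Z'$.

(a) If an event $E$ has probability at most $e^{-s}$ under the prior of $Z$ for every fixed value of $(Z',\mathcal H)$, then
$$\Pr[E]\le\frac{I(Z;\mathcal H\mid Z')+1}s.$$

(b) Suppose that the noise is standard Gaussian, and that $Z'$ determines the seed and the context distribution. For any $\theta'$ determined by $Z'$,
$$I(Z;\mathcal H\mid Z')\le\tfrac12\,\mathbb E\sum_t\big(y_t^\top(\theta-\theta')\big)^2.$$

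*Proof.* (a) Compare the joint law with the law in which $Z$ is resampled independently. Data processing for the indicator of $E$ gives $I(Z;\mathcal H\mid Z')\ge s\Pr[E]-\ln2$.

(b) The mutual information is at most the expected divergence of the law of $\mathcal H$ from its law under $\theta'$. The two laws have the same conditional distributions for played arms and halting decisions. By the chain rule, only the Gaussian reward terms contribute. ∎

In each application of (b) in Section 7, $\theta'$ is obtained from $\theta$ by zeroing the tag coordinates or the payload coordinates of sub-problem $k$, whichever depend on $Z$.
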